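# The Reach of Nearly-Isotonic Regression: Convex Penalties Whose Pieces Count Degrees of Freedom and Never Split

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearly-isotonic regression of a sequence has two useful properties: its pieces never split as the tuning parameter grows, and their number is unbiased for the degrees of freedom under Gaussian noise. We determine how far the two can be carried together. We allow least squares with any finite convex penalty that vanishes exactly on the monotone vectors of a connected partial order. Both properties hold if and only if the order comes from a single covariate, possibly with ties, and the penalty belongs to an explicit family with concave weights. The path then takes $O(n\log n)$ operations. On an $m\times m$ grid, every such penalty with an unbiased piece count has an open set of data vectors for which the fit has two pieces at one tuning value and at least $(m-2)\lfloor m/2\rfloor$ pieces at a larger one. For nearly-convex fitting of $n\ge5$ points, every convex penalty with an unbiased parameter count has data for which that count rises from $4$ to $n$.

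Key words: *isotonic regression*, *partial order*, *path algorithm*, *degrees of freedom*, *submodular function*

## 1 Introduction

Let $y$ be a vector of observations indexed by a set $V$ of $n$ points with a partial order $\preceq$. Its isotonic regression is

$$\hat\beta^{\rm iso}=\operatorname*{argmin}_{\beta\in M}\|y-\beta\|_2^2,\qquad M=\{\beta:\beta_u\le\beta_v\text{ whenever }u\preceq v\}. \tag{1}$$

See Robertson et al. (1988) for the classical theory. For a sequence, Tibshirani et al. (2011) replaced the constraint by the penalty $\lambda\sum_i(\beta_i-\beta_{i+1})_+$ and called the result nearly-isotonic regression. They proved that joined pieces stay joined as $\lambda$ increases, so that a modified pool adjacent violators algorithm traces the path in at most $n-1$ merges. They also proved that the number of pieces is unbiased for the degrees of freedom. They went on to propose versions for two-dimensional grids and for convex fitting, and noted that the convex version loses the first property.

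Both properties have been studied for other penalties. Splits are known to occur for the two-dimensional fused lasso (Friedman et al. 2007, Hoefling 2010) and for weighted sequences (Bento et al. 2018). Sufficient conditions for their absence appear in Tibshirani & Taylor (2011) and Chiquet et al. (2017). Pastukhov (2022) rules out splits for a fused nearly-isotonic fit of a sequence, and leaves general orders open. Kaufman & Rosset (2014) give examples in which more regularization increases the degrees of freedom.

The closest work concerns penalties built from submodular functions. Bach (2011, Proposition 4) gives a sufficient condition for their paths to consist only of merges. Minami (2020*a*) shows that their degrees of freedom can be estimated by counting pieces, and Minami (2020*b*, Appendix A) treats nearly-isotonic algorithms on weighted graphs.

A split under one penalty leaves open the possibility that a better penalty would avoid it. In this paper we consider all finite convex penalties with zero set $M$, and find those that keep both properties. They can accommodate ties in one covariate, but no other connected order. For grids and for convex fitting, keeping the second property forces the first to fail by order $n$ in the worst case.

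## 2 Nearly-isotonic fitting on a partial order

We assume that $n\ge2$ and that the order is *connected*, meaning that the graph joining comparable points is connected. A *monotonicity penalty* is a convex function $\Omega:\mathbb R^V\to[0,\infty)$ whose zero set is exactly $M$. It need not be homogeneous, piecewise linear, or a sum over pairs. The fit is

$$\hat\beta_\lambda=\operatorname*{argmin}_{\beta}\ \tfrac12\|y-\beta\|_2^2+\lambda\Omega(\beta). \tag{2}$$

It is a 1-Lipschitz function of $y$, equals $y$ at $\lambda=0$, and tends to $\hat\beta^{\rm iso}$ as $\lambda\to\infty$.

A *piece* is a level set of $\hat\beta_\lambda$, and $K_\lambda$ is the number of pieces. For $y\sim N(\mu,\sigma^2I)$, let ${\rm df}(\hat\beta_\lambda)=\sigma^{-2}\sum_u{\rm Cov}(\hat\beta_{\lambda,u},y_u)$. The two properties are as follows.

- **(U) Unbiased count.** ${\rm df}(\hat\beta_\lambda)={\rm E}(K_\lambda)$ for all $\mu$ and all $\sigma,\lambda>0$.
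- **(N) No splits.** For all $0<\lambda<\lambda'$ and almost every $y$, coordinates that are equal in $\hat\beta_\lambda$ are equal in $\hat\beta_{\lambda'}$.

The words "almost every" allow two fitted values to cross for an instant, as nonadjacent values do even for a sequence.

For a toy example, take three points with $1\prec3$ and $2\prec3$, and let $y=(10,1,0)$. The penalty $(\beta_1-\beta_3)_++(\beta_2-\beta_3)_+$ gives

$$\hat\beta_\lambda=\begin{cases}(10-\lambda,\ 1-\lambda,\ 2\lambda),&0\le\lambda\le1/3,\\ (10-\lambda,\ (1+\lambda)/2,\ (1+\lambda)/2),&1/3\le\lambda\le1,\\ (10-\lambda,\ 1,\ \lambda),&1\le\lambda\le5.\end{cases}$$

Points 2 and 3 join and then split. The penalty $(\max(\beta_1,\beta_2)-\beta_3)_+$ has the same zero set and gives $(10-\lambda,1,\lambda)$ on all of $[0,5]$. Thus a change of penalty can remove a split.

Either property alone is attainable on every order. The penalty $\sum_{u\prec v}(\beta_u-\beta_v)_+$ has (U), by Theorem 1 below. Half the squared distance to $M$ gives $\hat\beta_\lambda=(y+\lambda\hat\beta^{\rm iso})/(1+\lambda)$. This is piecewise linear in $y$ with nonsingular linear parts, so it almost surely has no ties, and (N) holds trivially.

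## 3 Degrees of freedom

We first find the penalties with an unbiased count, in a form that also covers convex fitting. Let $\mathcal H$ be a finite family of hyperplanes through the origin. Its *chambers* are the components of the complement of their union. Let $K_\lambda$ be the dimension of the intersection of the members of $\mathcal H$ that contain $\hat\beta_\lambda$, with $K_\lambda=n$ if there are none. For the hyperplanes $\{\beta_u=\beta_v\}$, $u\ne v$, this is the number of pieces, and the chambers correspond to the rankings of the coordinates.

**Theorem 1.** *Let $\Omega$ be finite and convex, with $\Omega(0)=0$. Then ${\rm df}(\hat\beta_\lambda)\le{\rm E}(K_\lambda)$. If equality holds for one choice of $\mu$ and $\sigma,\lambda>0$, then $\Omega$ is linear on each chamber. Conversely, if $\Omega$ is linear on each chamber, equality always holds.*

The proof is in the Appendix, Section A.1. The converse is essentially known (Tibshirani & Taylor 2011, Minami 2020*a*); what we need is the necessity.

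One might prefer to count the connected components of the level sets. That count is at least $K_\lambda$, so its unbiasedness implies (U) by Theorem 1. Our negative results therefore apply to it as well.

A convex function that is linear on each chamber has the form

$$\Omega(\beta)=\max_{g\in B}g^T\beta \tag{3}$$

for a polytope $B$. For a monotonicity penalty, this polytope can be described through the set function $F(S)=\Omega(1_S)$. Call $S$ an *upper set* if $1_S\in M$, and a *lower set* if its complement is an upper set. Then $F\ge0$, and $F$ vanishes exactly on the upper sets. Writing $g(S)=\sum_{u\in S}g_u$, we have

$$F(S\cup T)+F(S\cap T)\le F(S)+F(T), \tag{4}$$

$$B=\{g:\ g(V)=0,\ g(S)\le F(S)\text{ for all }S\}. \tag{5}$$

Indeed, the left side of (4) equals $\Omega(1_S+1_T)$, and $\Omega$ is subadditive. For (5), write any $\beta$ as a constant vector plus a nonnegative combination of indicators of nested sets. In the usual terminology, $F$ is submodular and $\Omega$ is its Lovász extension (Lovász 1983).

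## 4 Paths without splits

Define the *center* of a face of $B$ to be the point of its affine hull nearest the origin.

**Lemma 1.** *Let $\Omega$ be a monotonicity penalty with property (U). If ${\rm df}(\hat\beta_\lambda)$ is nonincreasing in $\lambda>0$ for every $\mu$ and $\sigma$, then every face of $B$ contains its center.*

The conclusion is a geometric form of the sufficient condition of Bach (2011), and is close to the notion of a perfectly centered polytope (Fukuda & Weibel 2007). The lemma is proved in Section A.2. The main work is to find all polytopes that satisfy it.

A *weak order* divides $V$ into nonempty layers $L_1,\ldots,L_r$, with $u\prec v$ exactly when $u$ is in an earlier layer than $v$. This is the order induced by one covariate when tied observations are left unconstrained relative to each other. Put $n_k=|L_k|$.

**Theorem 2.** *Let $\Omega$ be a monotonicity penalty with property (U) on a connected order. The following are equivalent.*

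*(a) Property (N) holds.*

*(b) For every $\mu$ and $\sigma$, ${\rm df}(\hat\beta_\lambda)$ is nonincreasing in $\lambda>0$.*

*(c) The order is a weak order, and*

$$\Omega(\beta)=\sum_{k=1}^{r-1}w_k\Big(\max_{u\in L_k}\beta_u-\min_{v\in L_{k+1}}\beta_v\Big)_+ \tag{6}$$

*for positive weights which, with $w_0=w_r=0$, satisfy*

$$w_k\ge\frac{n_{k+1}w_{k-1}+n_kw_{k+1}}{n_k+n_{k+1}},\qquad k=1,\ldots,r-1. \tag{7}$$

*Moreover, every penalty in (c) is a monotonicity penalty with property (U).*

The proof is in Sections A.3 and A.4. Equal weights always satisfy (7), so every connected weak order has a penalty with both properties.

For a sequence, the theorem characterizes nearly-isotonic regression up to its weights. The only monotonicity penalties with (U) and (N) are $\sum_iw_i(\beta_i-\beta_{i+1})_+$ with $0,w_1,\ldots,w_{n-1},0$ concave. We claim no novelty for the sufficiency of concave weights in this case; compare Bach (2011), Bento et al. (2018) and Minami (2020*b*).

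In general, (7) says that $w_k$ is a concave function of $n_1+\cdots+n_k$. The path can then be found by sorting within ties, as Kruskal (1964) did for isotonic regression, and applying a weighted form of the algorithm of Tibshirani et al. (2011).

**Algorithm 1 (Nearly-isotonic path with ties).**

- *Number the points $1,\ldots,n$ layer by layer, in nondecreasing order of $y$ within each layer.*
- *Set $W_{n_1+\cdots+n_k}=w_k$ for $k=0,\ldots,r$, and define the other $W_i$ by linear interpolation.*
- *Begin at $\lambda=0$ with $\beta=y$. The groups are the maximal runs of equal values.*
- *Repeat:*
  1. *Let $z_i=1(\beta_i>\beta_{i+1})$, with $z_0=z_n=0$. Give the group $\{i+1,\ldots,j\}$ the slope $(W_iz_i-W_jz_j)/(j-i)$.*
  2. *Increase $\lambda$, moving each group at its slope, until neighboring groups meet. Stop if none ever do.*
  3. *Merge the groups that have met.*

A merge changes one slope and at most two meeting times. With these times kept in a heap, the algorithm lists all merges, and the linear function followed by each group, in $O(n\log n)$ operations. Section A.4 proves that it is correct.

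## 5 Data on a grid

Now let $V=\{1,\ldots,m_1\}\times\cdots\times\{1,\ldots,m_d\}$, ordered coordinatewise, with $d\ge2$ and every $m_j\ge2$. Apart from the $2\times2$ grid, this is not a weak order, so any penalty with (U) must allow splits. One could still hope for a penalty that allows only a few. The next result rules this out.

Write $m=m_d$, and call the $n/m$ lines parallel to the last axis *columns*.

**Theorem 3.** *Let $\Omega$ be any monotonicity penalty on the grid with property (U), and fix $\lambda>0$. There is a nonempty open set of data vectors on which*

$$K_\lambda=2\qquad\text{and}\qquad K_{\lambda'}\ge(n/m-2)\lfloor m/2\rfloor$$

*for all sufficiently large $\lambda'$. More precisely, all but two columns contain a run of $\lfloor m/2\rfloor$ consecutive points on which $\hat\beta_\lambda$ is constant, and $\hat\beta_{\lambda'}$ takes distinct values on all the points of these runs. So does $\hat\beta^{\rm iso}$.*

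The proof is in Section A.5. Take $\mu$ in this open set and let $\sigma\to0$. By (U), the degrees of freedom tend to 2 at $\lambda$, while at $\lambda'$ their lower limit is at least $(n/m-2)\lfloor m/2\rfloor$.

When $m$ and $n/m$ both grow, the bound is $(1/2-o(1))n$, which is within a factor of about two of the largest possible count. The starting value 2 cannot be lowered: a constant fit has zero penalty, and so remains the solution for all larger $\lambda$.

The theorem covers the grid penalty proposed by Tibshirani et al. (2011). It also covers every positive reweighting of that penalty, with or without additional terms for distant comparable pairs.

## 6 Nearly-convex fitting

Fix design points $x_1<\cdots<x_n$, and define the changes of slope

$$\Delta_i\beta=\frac{\beta_{i+1}-\beta_i}{x_{i+1}-x_i}-\frac{\beta_i-\beta_{i-1}}{x_i-x_{i-1}},\qquad i=2,\ldots,n-1.$$

The natural parameter count is now $K_\lambda=2+\#\{i:\Delta_i\hat\beta_\lambda\ne0\}$. This is the count of Section 3 for the hyperplanes $\{\Delta_i\beta=0\}$.

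**Theorem 4.** *Let $n\ge5$. Let $\Omega\ge0$ be a finite convex penalty that vanishes exactly when all $\Delta_i\beta\ge0$, and suppose that (U) holds for this count. For every $\lambda>0$, there are a $\lambda'>\lambda$ and a nonempty open set of data vectors on which $K_\lambda=4$ and $K_{\lambda'}=n$.*

Thus no convex penalty with an unbiased count prevents the reappearance of kinks observed by Tibshirani et al. (2011), whatever the design. More regularization can turn a fit with two kinks into one with a kink at every interior point. The proof is in Section A.6, and the concave case follows by a change of sign.

## 7 Discussion

We have found all monotonicity penalties on connected orders that combine an unbiased piece count with a path free of splits. After sorting within ties, each reduces to a weighted nearly-isotonic regression of a sequence. On grids other than $2\times2$, and for convex fitting of at least five points, a method based on such penalties must give up one of the two properties.

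Several questions remain. Theorems 3 and 4 are worst-case statements, and do not say how often splits occur for a typical signal. Property (N) concerns all pairs of points, and we have not classified the orders on which only immediate neighbors are required to stay joined. Theorem 3 does show that this weaker requirement is incompatible with (U) on square grids of side at least four. It would also be useful to know whether (N) can hold on a grid with a piece count that is within a constant factor of the degrees of freedom.

## A Appendix

### A.1 Proof of Theorem 1

The map $y\mapsto\hat\beta_\lambda$ has a Jacobian $J$ almost everywhere, with operator norm at most 1. The formula of Stein (1981) gives ${\rm df}(\hat\beta_\lambda)={\rm E}({\rm tr}\,J)$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set (Evans & Gariepy 1992, Section 3.1). Hence, for each intersection $H$ of members of $\mathcal H$, the range of $J$ lies in $H$ for almost every $y$ with $\hat\beta_\lambda\in H$. At such points ${\rm tr}\,J\le\dim H$. So ${\rm tr}\,J\le K_\lambda$ almost everywhere, which proves the inequality.

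Suppose that equality of expectations holds for one $\mu,\sigma,\lambda$. The Gaussian density is positive, so ${\rm tr}\,J=K_\lambda$ almost everywhere. Let $O$ be the open set of $y$ whose fit lies in a chamber. Almost everywhere on $O$ we have ${\rm tr}\,J=n$, and hence $J=I$. The Lipschitz residual $\rho(y)=y-\hat\beta_\lambda(y)$ is therefore locally constant on $O$.

Let $\beta$ lie in a chamber. For every subgradient $g\in\partial\Omega(\beta)$, the fit at $\beta+\lambda g$ is $\beta$, so

$$\beta+\lambda g\in O,\qquad \rho(\beta+\lambda g)=\lambda g.$$

Since $\partial\Omega(\beta)$ is nonempty and convex, local constancy forces it to be a single point. Thus $\Omega$ is differentiable on the chamber, and by convexity its gradient is continuous there. The identity $\lambda\nabla\Omega(\beta)=\rho(\beta+\lambda\nabla\Omega(\beta))$ now shows that the gradient is locally constant. So $\Omega$ is affine on the chamber, and it is linear because it is continuous with $\Omega(0)=0$.

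Conversely, suppose that $\Omega$ is linear on each chamber. Then (3) holds, and $y-\hat\beta_\lambda$ is the projection of $y$ onto $\lambda B$. For a face $\Phi$ of $B$, let

$$N(\Phi)=\{\beta:g^T\beta=\Omega(\beta)\text{ for all }g\in\Phi\}$$

be its normal cone. The span $E(\Phi)$ of this cone is the orthogonal complement of the directions of $\Phi$. Writing ri for relative interior, the sets

$$O_\lambda(\Phi)=\lambda\,{\rm ri}\,\Phi+{\rm ri}\,N(\Phi)$$

are open and cover almost all of $\mathbb R^n$. On $O_\lambda(\Phi)$, the fit is the projection of $y$ onto $E(\Phi)$, minus $\lambda$ times the center of $\Phi$. In particular, it lies in $E(\Phi)$, and ${\rm tr}\,J=n-\dim\Phi$.

The normal cone of an edge has dimension $n-1$, and $\Omega$ is not differentiable at its points. It therefore spans a member of $\mathcal H$. Since the directions of a face are spanned by its edges, $E(\Phi)$ is an intersection of members of $\mathcal H$, or is $\mathbb R^n$ when $\Phi$ is a vertex. Away from finitely many affine hyperplanes in $y$, the fit avoids every member of $\mathcal H$ that does not contain $E(\Phi)$. Hence

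$$K_\lambda=n-\dim\Phi\quad\text{on }O_\lambda(\Phi),\text{ apart from finitely many affine hyperplanes.} \tag{8}$$

This gives ${\rm tr}\,J=K_\lambda$ almost everywhere. □

We will use the following consequence of the proof.

**(P)** If $g\in\Phi$ and $\beta\in N(\Phi)$, then every neighborhood of $\beta+\lambda g$ contains a nonempty open set on which $\hat\beta_\lambda\in E(\Phi)$ and $K_\lambda=n-\dim\Phi$.

### A.2 Proof of Lemma 1

Suppose that a face $\Phi$ does not contain its center $p$. Choose $g\in{\rm ri}\,\Phi$ and $v\in{\rm ri}\,N(\Phi)$. Choose $\lambda'>1$ so large that $p+(g-p)/\lambda'\notin\Phi$.

Consider $y=tv+g+\xi$, with $t>0$ and $\xi$ in a small ball about zero. Let $q$ be the projection of $y$ onto $\lambda'\Phi$. It does not depend on $t$.

For every vertex $b$ of $\Phi$, we have $(y-q)^T(\lambda'b-q)\le0$. For any other vertex $b$ of $B$, the number $v^T(\lambda'b-q)$ is negative and does not depend on $\xi$. So the same inequality holds at these vertices once $t$ is large. Fix such a $t$. Then $q$ is the projection of $y$ onto all of $\lambda'B$.

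At $\xi=0$, the projection of $y$ onto the affine hull of $\lambda'\Phi$ is $\lambda'p+g-p$, which lies outside $\lambda'\Phi$. It stays outside for small $\xi$, so $q$ lies in a proper face of $\lambda'\Phi$. On the other hand, $tv+g\in O_1(\Phi)$. By (8),

$$K_{\lambda'}\ge n-\dim\Phi+1=K_1+1$$

for almost every $y$ near $tv+g$. Taking $\mu=tv+g$ and $\sigma$ small, property (U) gives ${\rm df}(\hat\beta_{\lambda'})>{\rm df}(\hat\beta_1)$. □

### A.3 A two-piece fit for each covering pair

In this section $\Omega$ is any monotonicity penalty with (U) on a connected order. Write ${\downarrow}u=\{v:v\preceq u\}$ and ${\uparrow}u=\{v:v\succeq u\}$.

Fix a *covering pair* $a\prec c$, meaning that ${\uparrow}a\cap{\downarrow}c=\{a,c\}$. With $e_u$ denoting a coordinate vector, set

$$w=w_{ac}=\min\{F(S):a\in S,\ c\notin S\}>0,\qquad g=w(e_a-e_c). \tag{9}$$

By (5), $g\in B$. Call $S$ *tight* if $g(S)=F(S)$. By (4), unions and intersections of tight sets are tight. The definition also gives three facts:

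- A set containing both or neither of $a,c$ is tight exactly when it is an upper set.
- No tight set contains $c$ without $a$.
- Some tight set contains $a$ without $c$.

Write $u\sqsubseteq v$ if every tight set containing $u$ contains $v$. This is the standard ordering attached to a vertex of a submodular polytope (Bixby et al. 1985). It is reflexive and transitive, with $c\sqsubseteq a$ and $a\not\sqsubseteq c$. Each set $\{v:u\sqsubseteq v\}$ is an intersection of tight sets. Consequently, any set closed upward under $\sqsubseteq$ is tight. The terms "upper set" and "lower set" will always refer to the original order $\preceq$.

**Lemma 2.** *Let $Z=\{u:u\sqsubseteq c\}$. Let $A$ be the component of $a$ in the graph on $V\setminus Z$ that joins $\sqsubseteq$-comparable points.*

*(i) If $u\preceq v$, and either $u\notin{\downarrow}c$ or $v\notin{\uparrow}a$, then $u\sqsubseteq v$.*

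*(ii) If $u\in{\downarrow}c$, then $u\sqsubseteq a$. If $v\in{\uparrow}a$, then $c\sqsubseteq v$.*

*(iii) The set $Z\setminus\{c\}$ is a lower set contained in ${\downarrow}c\setminus\{a,c\}$.*

*(iv) The set $A$ is tight, and $F(A)=w$. The face $\Phi=\{b\in B:b(A)=w\}$ contains $g+h$ whenever $h$ is a sufficiently small nonnegative combination of vectors $e_u-e_v$, with $u\sqsubseteq v$ both in $A$ or both outside $A$. Moreover, $E(\Phi)={\rm span}(1_A,1_V)$.*

*Proof.* (i) Let $T$ be a tight set containing $u$. If $u\notin{\downarrow}c$, intersect $T$ with the tight set $V\setminus{\downarrow}c$. The result contains $u$ but neither $a$ nor $c$. It is therefore an upper set, and contains $v$. If $v\notin{\uparrow}a$, use the tight set $T\cup{\uparrow}a$. It contains both $a$ and $c$, so it is an upper set and contains $v$. In either case $v\in T$.

(ii) A tight set omitting $a$ also omits $c$. It is thus an upper set, and omits all of ${\downarrow}c$. A tight set containing $c$ also contains $a$. It is thus an upper set, and contains ${\uparrow}a$.

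(iii) The set $V\setminus{\downarrow}c$ is tight and omits $c$, so $Z\subseteq{\downarrow}c$. Also $a\notin Z$. Hence any $u\in Z\setminus\{c\}$ lies outside ${\uparrow}a$. If $u'\preceq u$, then $u'\ne c$, and (i) gives $u'\sqsubseteq u\sqsubseteq c$.

(iv) The set $A$ is closed upward under $\sqsubseteq$, so it is tight and $F(A)=g(A)=w$. A vector $h$ of the stated kind has $h(A)=h(V)=0$, and $h(T)\le0$ for every tight $T$. All other constraints in (5) are strict at $g$. Thus $g+h\in\Phi$ when $h$ is small.

The graph of $\sqsubseteq$ on $V$ is connected. Indeed, by (i) and (ii), each relation $u\preceq v$ gives either an edge from $u$ to $v$ or the walk $u,a,c,v$. The set $Z$ is connected through $c$, and every component of $V\setminus Z$ has an edge to $Z$. Hence both $A$ and $V\setminus A$ are connected in this graph. The permitted vectors $e_u-e_v$ therefore span a space of dimension $n-2$. All directions of $\Phi$ are orthogonal to $1_A$ and $1_V$, so the last claim follows. □

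### A.4 Proof of Theorem 2

Property (N) gives $K_{\lambda'}\le K_\lambda$ almost surely for $\lambda<\lambda'$. With (U), this shows that (a) implies (b).

**(b) implies (c).** By Lemma 1, every face contains its center.

*Step 1: the order.* Fix a covering pair $a\prec c$, and use the notation of Lemma 2. The center of $\Phi$ is

$$p=w\Big(\frac{1_A}{|A|}-\frac{1_{V\setminus A}}{n-|A|}\Big).$$

Since $p\in B$, its sum is nonpositive on every upper set and nonnegative on every lower set. So $A$ contains no nonempty upper set, and $V\setminus A$ contains no nonempty lower set.

By Lemma 2(iii), this forces $Z=\{c\}$. By (ii), $A$ then contains ${\downarrow}c\setminus\{c\}$. If $A$ contained a point $u\notin{\downarrow}c$, it would contain the upper set ${\uparrow}u$ by (i). Therefore

$$A={\downarrow}c\setminus\{c\},\qquad F({\downarrow}c\setminus\{c\})=w_{ac}. \tag{10}$$

Now $A\cup{\uparrow}a={\downarrow}c\cup{\uparrow}a$ is tight and contains $a$ and $c$, so it is an upper set. Apply the same argument to the reversed order and the penalty $\Omega(-\beta)$. Its polytope is $-B$, whose faces also contain their centers. This shows that ${\downarrow}c\cup{\uparrow}a$ is a lower set as well. By connectedness,

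$${\downarrow}c\cup{\uparrow}a=V\quad\text{for every covering pair }a\prec c.$$

Given any $a\prec b$, choose a covering pair $a\prec c$ with $c\preceq b$. Every point then lies in ${\uparrow}a$ or ${\downarrow}b$, so none is incomparable to both $a$ and $b$. Thus "equal or incomparable" is an equivalence relation. Its classes are totally ordered by $\prec$, and the order is a weak order.

*Step 2: the penalty.* Write $V_k=L_1\cup\cdots\cup L_k$ and $w_k=F(V_k)$, so that $w_0=w_r=0$. The covering pairs are the pairs $a\in L_k$, $c\in L_{k+1}$. For each of them, (10) gives $w_{ac}=w_k$, which is therefore positive.

Fix $S\subseteq V$. Let $I$ be the set of $k<r$ for which $S\cap L_k\ne\emptyset$ and $L_{k+1}\not\subseteq S$. Comparing consecutive layers shows that $1_S-\sum_{k\in I}1_{V_k}$ belongs to $M$. Subadditivity of $\Omega$ gives

$$F(S)\le\sum_{k\in I}w_k.$$

For the reverse inequality, use the decreasing sequence of upper sets $U_k=(S\cap L_k)\cup(V\setminus V_k)$. Put $S_k=(S\cap U_k)\cup U_{k+1}$. Applying (4) to $S\cap U_k$ and $U_{k+1}$ gives

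$$F(S\cap U_k)\ge F(S_k)+F(S\cap U_{k+1}).$$

Since $S\subseteq U_1$, summing yields $F(S)\ge\sum_{k<r}F(S_k)$. For $k\in I$, the set $S_k$ contains a point of $L_k$ and omits a point of $L_{k+1}$. So $F(S_k)\ge w_k$ by (9).

Hence $F(S)=\sum_{k\in I}w_k$, which is the value of (6) at $1_S$. Both $\Omega$ and the right side of (6) are linear on each closed chamber and vanish on constants. They are therefore equal everywhere.

*Step 3: the weights.* By (6), $B$ is the Minkowski sum of the polytopes

$$B_k=w_k\,{\rm conv}\big(\{0\}\cup\{e_u-e_v:u\in L_k,\ v\in L_{k+1}\}\big).$$

Fix $k$, and consider the face of $B$ maximizing $b(V_{k-1})+b(V_{k+1})$. On this face, $b(V_{k-1})=w_{k-1}$ and $b(V_{k+1})=w_{k+1}$. The functional vanishes on $B_k$, so the face contains a translate of $B_k$. Its center $p$ is orthogonal to the directions of $B_k$, and is therefore constant on $L_k\cup L_{k+1}$. Since $p\in B$,

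$$w_k\ge p(V_k)=w_{k-1}+\frac{n_k}{n_k+n_{k+1}}(w_{k+1}-w_{k-1}).$$

This is (7).

**(c) implies (a), and correctness of Algorithm 1.** The penalty (6) is convex, has zero set $M$, and is linear on each chamber. It has (U) by Theorem 1.

Number the points as in the algorithm. By (7), the sequence $W_0,\ldots,W_n$ is nonnegative and concave. Consider the criterion

$$\tfrac12\|y-\beta\|_2^2+\lambda\sum_{i=1}^{n-1}W_i(\beta_i-\beta_{i+1})_+. \tag{11}$$

Put $s_i=\sum_{l\le i}(y_l-\beta_l)$. The optimality conditions are $0\le s_i\le\lambda W_i$ for $0\le i\le n$, together with $s_i=\lambda W_iz_i$ whenever $\beta_i\ne\beta_{i+1}$. They hold when the algorithm starts.

While a group $\{i+1,\ldots,j\}$ moves at its slope, the derivative $ds_l/d\lambda$ interpolates linearly in $l$ between $W_iz_i$ and $W_jz_j$. By concavity, it lies in $[0,W_l]$. The optimality conditions therefore persist until the next merge, and merging preserves them. So the algorithm minimizes (11) for every $\lambda$.

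Neighbors within a layer start in nondecreasing order and are merged if they meet. The solution is thus sorted within layers, and on such vectors the criteria (11) and (2) agree. For an arbitrary $\beta$, sorting within layers leaves (6) unchanged and cannot increase the squared error. Hence the algorithm also minimizes (2).

Finally, fix $\lambda$. The value of each group is its mean response plus one of finitely many constants. Different groups therefore have different values unless $y$ lies in one of finitely many affine hyperplanes. So the groups are almost surely the pieces. Groups never split, which proves (N). □

### A.5 Proof of Theorem 3

Since $\hat\beta_{t\lambda}(ty)=t\hat\beta_\lambda(y)$, we may take $\lambda=1$. We use the classical formulas (Robertson et al. 1988, Section 1.4)

$$\hat\beta^{\rm iso}_u=\max_{U\ni u}\min_{L\ni u}\bar y_{U\cap L}=\min_{L\ni u}\max_{U\ni u}\bar y_{U\cap L}, \tag{12}$$

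where $U$ ranges over upper sets, $L$ over lower sets, and the bar denotes an average.

Put $q=\lfloor m/2\rfloor$ and $c=(m_1,\ldots,m_{d-1},q)$. Obtain $a$ from $c$ by reducing the first coordinate by one, and apply Lemma 2 to this covering pair. The set ${\downarrow}c$ consists of the first $q$ points of every column. The set ${\uparrow}a$ lies in the two columns through $a$ and $c$.

Let $R_0=Z\setminus\{c\}$. In any of the other columns, let $x$ be the point at height $q$. There are two cases.

- If $x\in Z$, then the first $q$ points of the column lie in $R_0$, by Lemma 2(iii).
- If $x\notin Z$, then $x\in A$ by (ii). Every higher point $u$ of the column has $x\sqsubseteq u$ and ${\uparrow}u\subseteq A$, by (i).

Let $R_1$ consist of the points above height $q$ in columns of the second kind. For $u\in R_1$, write $x(u)$ for the point of its column at height $q$. We have $R_0\subseteq V\setminus A$ and $R_1\subseteq A$. Each of the $n/m-2$ columns has at least $q$ consecutive points in one of these two sets.

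Choose positive numbers $\epsilon_u$, $u\in R_0\cup R_1$, any two of which differ by a factor greater than $n$. Make them increase along the order on $R_0$ and decrease along the order on $R_1$. Define

$$h=\sum_{u\in R_0}\epsilon_u(e_u-e_c)+\sum_{u\in R_1}\epsilon_u(e_{x(u)}-e_u),\qquad y^0=1_A+g+h.$$

Scale the $\epsilon_u$ so that their sum is below $1/2$ and $g+h\in\Phi$. This is possible by Lemma 2(iv). We claim that the isotonic regression of $y^0$ satisfies

$$\hat\beta^{\rm iso}_u\in[\epsilon_u/n,\epsilon_u]\quad(u\in R_0),\qquad 1-\hat\beta^{\rm iso}_u\in[\epsilon_u/n,\epsilon_u]\quad(u\in R_1). \tag{13}$$

Let $u\in R_0$. All entries of $y^0$ on ${\downarrow}u\subseteq R_0$ are at most $\epsilon_u$. Taking $L={\downarrow}u$ in the second formula of (12) gives the upper bound. The only negative entry of $y^0$ is at $c$. A lower set containing $c$ also contains $a$, and $y^0_a+y^0_c>0$. So every lower set containing $u$ has sum at least $\epsilon_u$. Taking $U=V$ in the first formula gives the lower bound.

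Let $u\in R_1$. The set ${\uparrow}u$ lies in $A\setminus{\downarrow}c$, and all entries of $y^0$ there are at least $1-\epsilon_u$. Thus $\hat\beta^{\rm iso}_u\ge1-\epsilon_u$. The positive entries of $y^0-1_V$ occur at $a$ and at the points $x(v)$, $v\in R_1$, and they sum to less than $w+1$. An upper set containing any of these points contains $c$, where $y^0_c-1\le-w-1$. So the sum of $y^0-1_V$ over any upper set containing $u$ is at most $-\epsilon_u$. Taking $L=V$ gives $\hat\beta^{\rm iso}_u\le1-\epsilon_u/n$. This proves (13).

By (13), the isotonic fit of $y^0$ takes distinct values on all of $R_0\cup R_1$. The fits $\hat\beta_{\lambda'}(y^0)$ converge to it, and all the fits are 1-Lipschitz in the data. The values therefore remain distinct throughout a fixed neighborhood of $y^0$, both for the isotonic fit and for all large $\lambda'$.

Finally, $1_A\in N(\Phi)$ and $g+h\in\Phi$. By (P), this neighborhood contains a nonempty open set on which $K_1=2$ and $\hat\beta_1$ is constant on each of $A$ and $V\setminus A$. □

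### A.6 Proof of Theorem 4

Write $\Delta_i\beta=d_i^T\beta$, and let $h_i$ be the hinge function $(x-x_i)_+$ evaluated at the design points. Then $d_i^Th_j=1(i=j)$, and every $\beta$ is an affine function plus $\sum_i(\Delta_i\beta)h_i$. By Theorem 1, $\Omega$ is linear on each region where the signs of the $\Delta_i\beta$ are fixed. It vanishes on affine functions and on each $h_i$. Therefore

$$\Omega(\beta)=\sum_{i=2}^{n-1}w_i(-\Delta_i\beta)_+,\qquad w_i=\Omega(-h_i)>0,$$

and $B=\{-\sum_is_id_i:0\le s_i\le w_i\}$.

For the moment, use only the coordinates $3,\ldots,n$. There the vectors $d_4,\ldots,d_{n-1}$ form a basis for the orthogonal complement of the affine functions. So we can write

$$e_3=\text{affine}+\sum_{i=4}^{n-1}\psi_id_i,\qquad (x_j^2)_{j\ge3}=\text{affine}+\sum_{i=4}^{n-1}\chi_id_i. \tag{14}$$

We show that every $\psi_i$ is positive, by a standard sign-change argument. Put $\rho=\sum_i\psi_id_i$. There are at least three coordinates, so $\rho\ne0$ and $\rho_3=\|\rho\|_2^2>0$. A nonzero vector orthogonal to all affine functions changes sign at least twice. Since $\rho$ is affine on $x_4,\ldots,x_n$, its sign pattern is positive, negative, positive, and $\rho_n>0$.

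Choose $x_3<\tau<\tau'<x_n$ so that $\rho$ is nonpositive on $[\tau,\tau']$ and nonnegative outside. Subtract from the hinge $h_i$ the line that agrees with it at $\tau$ and $\tau'$. The difference is also nonpositive inside this interval and nonnegative outside. It is positive at $x_3$ or $x_n$, since the hinge is not affine on $[x_3,x_n]$. Hence $\psi_i=\rho^Th_i>0$.

Return to all $n$ coordinates. Choose $\eta>0$ with $\psi_i-\eta\chi_i>0$ for every $i\ge4$, and put $\kappa=w_2/(x_3-x_2)$. Choose $\delta>0$ so small that

$$s_i=\delta\kappa(\psi_i-\eta\chi_i)\le\lambda w_i,\qquad i=4,\ldots,n-1.$$

Let $\lambda'=\lambda+\delta$. For $t>0$, define

$$y^0=t(h_3-h_2)-\lambda w_2d_2-\sum_{i=4}^{n-1}s_id_i,\qquad \beta'=y^0+\lambda'w_2d_2.$$

On coordinates $3,\ldots,n$, the vector $h_3-h_2$ is affine and $w_2d_2=\kappa e_3$. By (14), $\beta'$ there equals an affine function plus $\delta\kappa\eta x^2$. Thus $\Delta_i\beta'>0$ for $i\ge4$. Fix $t$ so large that also $\Delta_2\beta'<0<\Delta_3\beta'$.

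Then $\nabla\Omega(\beta')=-w_2d_2$, so $\beta'$ is the fit of $y^0$ at $\lambda'$. All its changes of slope are nonzero. By continuity, $K_{\lambda'}=n$ throughout a neighborhood of $y^0$.

On the other hand, $y^0\in\lambda\Phi+N(\Phi)$ for the face

$$\Phi=\Big\{-w_2d_2-\sum_{i=4}^{n-1}b_id_i:\ 0\le b_i\le w_i\Big\},$$

which has dimension $n-4$. By (P), the neighborhood contains a nonempty open set on which $K_\lambda=4$. □

## References

Bach, F. (2011), 'Shaping level sets with submodular functions', *Advances in Neural Information Processing Systems* **24**. arXiv:1012.1501.

Bento, J., Furmaniak, R. & Ray, S. (2018), 'On the complexity of the weighted fused lasso'. arXiv:1801.04987.

Bixby, R. E., Cunningham, W. H. & Topkis, D. M. (1985), 'The partial order of a polymatroid extreme point', *Mathematics of Operations Research* **10**(3), 367–378.

Chiquet, J., Gutierrez, P. & Rigaill, G. (2017), 'Fast tree inference with weighted fusion penalties', *Journal of Computational and Graphical Statistics* **26**(1), 205–216.

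Evans, L. & Gariepy, R. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton.

Friedman, J., Hastie, T., Hoefling, H. & Tibshirani, R. (2007), 'Pathwise coordinate optimization', *Annals of Applied Statistics* **1**(2), 302–332.

Fukuda, K. & Weibel, C. (2007), '$f$-vectors of Minkowski additions of convex polytopes', *Discrete and Computational Geometry* **37**(4), 503–516.

Hoefling, H. (2010), 'A path algorithm for the fused lasso signal approximator', *Journal of Computational and Graphical Statistics* **19**(4), 984–1006.

Kaufman, S. & Rosset, S. (2014), 'When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples', *Biometrika* **101**(4), 771–784.

Kruskal, J. B. (1964), 'Nonmetric multidimensional scaling: a numerical method', *Psychometrika* **29**(2), 115–129.

Lovász, L. (1983), 'Submodular functions and convexity', in *Mathematical Programming: The State of the Art*, Springer, Berlin, 235–257.

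Minami, K. (2020*a*), 'Degrees of freedom in submodular regularization: a computational perspective of Stein's unbiased risk estimate', *Journal of Multivariate Analysis* **175**, 104546.

Minami, K. (2020*b*), 'Estimating piecewise monotone signals', *Electronic Journal of Statistics* **14**(1), 1508–1576.

Pastukhov, V. (2022), 'Fused lasso nearly isotonic signal approximation in general dimensions'. arXiv:2210.09519.

Robertson, T., Wright, F. T. & Dykstra, R. L. (1988), *Order Restricted Statistical Inference*, Wiley, New York.

Stein, C. (1981), 'Estimation of the mean of a multivariate normal distribution', *Annals of Statistics* **9**(6), 1135–1151.

Tibshirani, R. J., Hoefling, H. & Tibshirani, R. (2011), 'Nearly-isotonic regression', *Technometrics* **53**(1), 54–61.

Tibshirani, R. J. & Taylor, J. (2011), 'The solution path of the generalized lasso', *Annals of Statistics* **39**(3), 1335–1371.
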